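# A (30/7 + ε)-Approximation for Bandwidth and Storage Allocation under Real Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider requests for a contiguous portion of a channel of fixed bandwidth. Each request has a duration, a benefit, and a time window within which it must be served. The accepted requests must form disjoint rectangles in the time/bandwidth plane, and their total benefit is to be maximized. Leonardi, Marchetti-Spaccamela and Vitaletti gave a pseudopolynomial 12-approximation, and the best ratio we know of for this problem is $11+\varepsilon$.

For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm whose expected benefit is at least $OPT/(30/7+\varepsilon)$, where $30/7<4.29$. Bandwidths, durations and benefits are arbitrary, and no resource augmentation is used. For several channels we obtain $37/7+\varepsilon$.

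## 1 Introduction

The Rectangle Packing (RP) problem was studied in [LMV00] as a model for booking a satellite channel. A user needs a range of adjacent frequencies for a given duration, at some time between a release time and a deadline. The operator chooses which users to serve, when, and on which frequencies. If memory addresses replace frequencies, RP becomes a maximization version of Dynamic Storage Allocation. The main theorem of [LMV00] is a pseudopolynomial 12-approximation, which improves to 6 when the bandwidths are powers of two. The corresponding ratios in polynomial time are 18 and 9.

Bar-Noy et al. [BBF+01] studied RP independently. They first bound only the total bandwidth in use at each time, and then apply a storage allocation algorithm. With Gergov's algorithm [Ger99] this approach yields $11+\varepsilon$, the best bound known to us.

Three special cases are better understood. If every request needs the whole channel, RP is weighted throughput maximization, which has a $(2+\varepsilon)$-approximation [BBF+01, BD00]. Smaller ratios are known for unit benefits [COR06, AGTW26]. If no window has slack, RP is the storage allocation problem with uniform capacities, for which Mömke and Wiese [MW20] obtain $63/32+\varepsilon$. If all windows coincide, RP is two-dimensional knapsack, where ratios below 2 are also known [GGI+21].

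A related problem is unsplittable flow with time windows, where the bandwidth of a request need not be contiguous. It has a quasi-polynomial $(2+\varepsilon)$-approximation under resource augmentation [AGH+25].

**Results of the paper.** For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm for RP with ratio $30/7+\varepsilon$ in expectation (Theorem 4.6). This is also below the ratio 6 of [LMV00] for powers of two. The degree of the polynomial grows very quickly with $1/\varepsilon$.

The algorithm returns the better of two solutions. The first serves one request at a time. Twice its benefit pays for the requests that cross a horizontal line in an optimal solution, and removing these requests frees some bandwidth. Its dual prices also help to define a measure on the time axis in which the benefit of each remaining request is at most its area.

The second solution comes from a linear program over a hierarchy of time intervals built from this measure. Rounding may reserve space for some requests several times and for others not at all. We show that requests whose windows contain a common interval can take each other's space at almost no loss. This confines harmful correlations to the two ends of each window, and we recover nearly $7/16$ of the LP value. The final ratio is $2+16/7$.

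Several ingredients come from earlier work.

- Lemma 2.1 is the local ratio algorithm of [BBF+01, BD00], with its prices made explicit.
- Lemma 2.3 combines the rounding of [CCKR11] with the packing theorem of [BKK+04], as was done in [BBCR09].
- Boxes of small requests appear in [MW20].
- Treating requests with long windows separately, and exchanging them, is an idea found in [COR06, AGTW26].
- Linear programs on trees with constraints conditioned on the path from the root appear in [BCG09, BLR25].

What we add is the use of prices to make our program polynomial in size, the exchange between requests of very different durations, and the analysis at the ends of a window.

**Structure of the paper.** Section 2 defines the problem and collects some tools. Section 3 reduces the channel to a constant number of tracks. Section 4 presents the LP based algorithm, and Section 5 treats multiple channels.

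## 2 The RP problem

The channel has bandwidth 1, and there are $n$ requests $\langle r_i,d_i,b_i,l_i,\omega_i\rangle$. The release time $r_i\ge0$, the deadline $d_i$ and the length $l_i\in[1,d_i-r_i]$ are integers. The bandwidth $b_i\in(0,1]$ and the benefit $\omega_i>0$ are rational. All numbers are written in binary.

Let $W_i=[r_i,d_i)$ and $T=\max_i d_i$. A *placement* of $i$ is an interval $[t,t+l_i)\subseteq W_i$. A solution gives each accepted request a placement $I_i$ and a range $[f_i,f_i+b_i)\subseteq[0,1)$, so that the resulting rectangles are disjoint. We allow real starting times, since rounding all of them down preserves feasibility. We write $\omega(A)$ for the benefit of a set $A$.

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer. A *constant* may depend on $\varepsilon$, whereas $O(\cdot)$ hides only absolute factors. We discard the requests with $\omega_i<\varepsilon\omega_{\max}/n$, losing at most $\varepsilon\,OPT$. Note that $\omega_{\max}\le OPT\le n\omega_{\max}$.

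**Lemma 2.1** *Given requests with sizes $\sigma_i\in(0,1]$, we can compute in polynomial time a subset $A$ with one placement for each member, numbers $z_i\ge0$, and a measure $\nu$ on $[0,T)$ with piecewise constant density, such that:*

*(a) the placements containing any given time have total size less than 2, and they are disjoint if all sizes are 1;*

*(b) $\sum_i z_i=\nu([0,T))\le\omega(A)$;*

*(c) $z_i+\sigma_i\nu(I)\ge(1-\varepsilon)\omega_i$ for every given request $i$ and every placement $I$ of $i$.*

**Proof:** Start with $z=0$ and $\nu=0$. For a placement $I$ of $i$ with integer endpoints, the residual of $(i,I)$ is $\omega_i-z_i-\sigma_i\nu(I)$. While some pair has residual $\rho\ge\varepsilon\omega_i$, choose such a pair with the smallest right endpoint $e$. Push it on a stack, add $\rho$ to $z_i$, and add to $\nu$ a mass $\rho$ spread uniformly over $[e-1,e)$. Residuals never increase, so the values of $e$ are nondecreasing.

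Since $z_i\le\omega_i$ throughout, each request is pushed at most $1/\varepsilon$ times. The function $t\mapsto\nu([t,t+l_i))$ is piecewise linear with $O(n/\varepsilon)$ integer breakpoints. Hence the next pair can be found in polynomial time, and (c) extends from integer to real starting times.

Now pop the stack. Accept $(i,I)$ unless $i$ is already accepted, or the accepted placements containing the last unit interval of $I$ have total size at least 1. Among the accepted placements containing a given time, the one accepted last has its last unit interval inside all the others. This proves (a).

For an accepted pair $(i,I)$, the benefit $\omega_i$ is the sum of three terms: its own $\rho$, the values $\rho$ of the earlier pairs of $i$, and $\sigma_i$ times the values $\rho$ of the earlier pairs whose last unit interval lies in $I$. By the acceptance rule, every $\rho$ has total coefficient at least 1 in $\omega(A)$. This proves (b). ∎

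The *load* at a time is the total bandwidth of the placements containing that time, counted with multiplicities if the placements are fractional.

**Theorem 2.2 (Buchsbaum et al. [BKK+04])** *Requests with fixed placements, maximum load $L$ and maximum bandwidth $b$ can be packed in polynomial time in a strip of height $(1+O((b/L)^{1/7}))L$.*

Thus there is a rational constant $\theta\le\varepsilon^3$ such that, for any $c>0$, requests of bandwidth at most $\theta c$ and load at most $(1+2\varepsilon)c$ can be packed in height $(1+3\varepsilon)c$.

**Lemma 2.3** *Suppose that requests of bandwidth at most $\theta c$ are placed fractionally on several strips. Let request $i$ have total multiplicity $x_i\le1$, and let every strip have load at most $c$ at all times. Using only these placements, we can pack the strips in height $(1+3\varepsilon)c$ each, with expected benefit at least $(1-\varepsilon)\sum_i\omega_ix_i$.*

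**Proof:** Each request independently draws at most one strip and placement, with the multiplicities as probabilities. It is rejected if, at its starting time, the other drawn requests on its strip have load above $(1+\varepsilon)c$. That load has mean at most $c$ and variance at most $\theta c^2$. By Chebyshev's inequality, rejection has probability at most $\theta/\varepsilon^2\le\varepsilon$.

At any time, consider the surviving request that started last among those present. Its test shows that the load is at most $(1+\varepsilon+\theta)c$. The choice of $\theta$ completes the proof. ∎

**Lemma 2.4** *Let $X$ be a sum of independent random nonincreasing functions from a finite ordered set to $[0,\gamma U]$, where $\gamma\le1$. If $\mathbb EX\le U$ everywhere, then $\mathbb E\max|X-\mathbb EX|\le5\gamma^{1/4}U$.*

**Proof:** Let $\xi=\gamma^{1/4}$. Divide the domain into at most $2/\xi$ intervals on which $\mathbb EX$ varies by at most $\xi U$. By monotonicity, $\max|X-\mathbb EX|$ is at most $\xi U$ plus the sum of the deviations at the at most $4/\xi$ ends of these intervals. At each end the variance is at most $\gamma U^2$, so the expected deviation is at most $\xi^2U$. ∎

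## 3 Reducing the channel to tracks

### 3.1 Tracks and prices

Let $\Delta_0=1$ and $\Delta_{j+1}=\theta\varepsilon\Delta_j/4$. For some $j<1/\varepsilon$, the requests with bandwidth in $(\Delta_{j+1},\Delta_j]$ contribute at most $\varepsilon\,OPT$ to a fixed optimal solution. The algorithm tries every $j$, and we analyse this one. Set
$$h=\varepsilon\Delta_j/4,\qquad m=\lfloor(1-10\varepsilon)/h\rfloor+2 .$$

A request is *large* if $b_i>\Delta_j$ and *small* if $b_i\le\theta h=\Delta_{j+1}$. For a large request let $k_i=\lfloor b_i/h\rfloor-1$ and $a_i=k_ih$, so that $a_i\ge(1-\varepsilon/2)b_i$. For a small request let $k_i=0$ and $a_i=b_i$. We call $a_i$ the *height* of $i$.

We reserve $m$ adjacent *tracks* in the channel, each of bandwidth $(1+5\varepsilon)h$. A large request fits on $k_i$ consecutive tracks. Since $mh\le1-9\varepsilon$, a further strip of bandwidth $2\varepsilon$ remains free.

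We use Lemma 2.1 in two ways.

1. Apply it to all requests, with sizes 1. This gives a feasible solution $A_1$ and prices $z,\nu$.
2. Apply it $1/\varepsilon$ times to the small requests, with sizes $2b_i/\varepsilon^2$, each time omitting the requests accepted earlier. Let $H$ be the union of the accepted sets. Let $z',\nu'$ be the prices of the round of least benefit.

The load of $H$ is at most $\varepsilon$, so $H$ can be packed in the free strip. In particular $\omega(H)\le OPT$, and therefore $\sum_i z'_i=\nu'([0,T))\le\varepsilon\,OPT$.

A large request is *regular* if $z_i<(1-2\varepsilon)\omega_i$. A small request is *regular* if $i\notin H$ and $z'_i\le\omega_i/2$. With $|\cdot|$ denoting ordinary length, define a measure on the real line by
$$\mu(I)=\frac{\nu(I)}{\varepsilon h}+\frac{8\nu'(I)}{\varepsilon^2}+\frac{\omega_{\max}}{T}|I| .$$
Lemma 2.1(c) gives
$$\omega_i\le a_i\,\mu(I)\qquad\text{for every regular $i$ and every placement $I$ of $i$.}\tag{1}$$
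Let $M=\mu([0,T))$. Then $\omega_{\max}\le M\le\Lambda\,OPT$ for the constant $\Lambda=1/(\varepsilon h)+8/\varepsilon+1$.

**Definition 3.1** *A* slot *consists of a regular request $i$, a placement of $i$, a set of tracks and a multiplicity. A large request uses $k_i$ consecutive tracks and has multiplicity 1. A small request uses one track and may have any positive multiplicity.*

*A family of slots is* admissible *if no large slot shares a track with another slot at any time, and the small slots on each track always have load at most $(1+\varepsilon)h$. It is a* track schedule *if, in addition, all multiplicities are 1 and no request has two slots.*

The benefit of a slot is $\omega_i$ times its multiplicity. In an admissible family, the heights present at any time sum to at most 1, counted with multiplicities. By (1) we obtain the *area bound*: the slots lying within a set $X$ of times have total benefit at most $\mu(X)$.

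### 3.2 A good track schedule

**Lemma 3.2** *There is a track schedule of benefit between $OPT-2\omega(A_1)-\omega(H)-O(\varepsilon)OPT$ and $OPT$ with the following property. Its requests can be drawn as disjoint rectangles of heights $a_i$, each within its own tracks, when every track is drawn with height $h$.*

**Proof:** Start from the optimal solution and choose $y$ uniformly in $[0,1-10\varepsilon]$. Let $L$ be the set of its requests with $f_i\le y<f_i+b_i$. Their placements are disjoint. Let $V$ be the set of large requests that are not regular. Lemma 2.1(c) and the definition of $V$ give
$$(1-2\varepsilon)\,\omega(L\cup V)\le\sum_i z_i+\nu([0,T))\le2\omega(A_1).$$

Delete $L\cup V$, $H$, and all other requests that are not regular. The last group consists of requests of intermediate bandwidth and of small requests with $z'_i>\omega_i/2$. It costs at most $3\varepsilon\,OPT$. Also delete the requests with $y<f_i<y+10\varepsilon$, at expected cost $O(\varepsilon)OPT$. No rectangle now meets the band $[y,y+10\varepsilon)$, so we can remove this band and obtain a packing of height $1-10\varepsilon$.

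Draw horizontal lines at distance $h$ with a uniformly random offset. At most $m$ of the resulting strips meet the packing, and we regard them as the tracks. Each large rectangle spans at least $k_i$ consecutive strips completely, and we shrink it to exactly $k_i$ of them. A small rectangle is cut by a line with probability at most $\theta$, in which case we delete it. Some outcome of the random choices satisfies the claimed bound. ∎

### 3.3 Few starting times

Let $D$ be the least integer for which $g=2M/2^D$ is at most $\min_i\omega_i$. Then $D\ge1$ and $2^D\le4\Lambda n^2/\varepsilon$. The *grid points* are the times whose $\mu$-distance from 0 is a multiple of $g$. By (1), every placement of a regular request has measure at least $g$.

Fix a constant $\beta\le\varepsilon^2h/(8\Lambda)$ with $1/\beta$ an integer, and put $N=(2/\beta)^{1/\varepsilon}/\varepsilon$. Let $\mathcal T$ consist of the times in $[0,T]$ obtained by adding at most $N$ request lengths to a grid point or to a release time. This set has polynomial size.

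A *box* of a track schedule is a maximal interval in the union of the small placements on one track.

**Lemma 3.3** *There is a track schedule $S$ whose placements have their endpoints in $\mathcal T$, with*
$$OPT-2\omega(A_1)-\omega(H)-O(\varepsilon)OPT\le\omega(S)\le OPT .$$

**Proof:** Take the schedule and the drawing of Lemma 3.2, with placements $I_i=[t_i,t_i+l_i)$. We delete a few requests and move the others slightly to the left.

*Deletions near endpoints.* An *item* is a placement, with height $a_i$, or a box, with height $h$. Items always refer to the initial schedule. Let $E_i$ be the total height of the items $O$ such that $\mu(O)\ge(2/\beta)\mu(I_i)$ and $O$ has an endpoint in a closed grid interval meeting $I_i$. Delete $i$ if $E_i>\varepsilon h$.

To bound the loss, let $f(t)$ be the total height of the items $O$ with an endpoint within $\mu$-distance $\beta\mu(O)$ of $t$. Then $\int f\,d\mu\le8\beta M$. Since $\mu(I_i)+g\le2\mu(I_i)$, we have $f\ge E_i$ throughout $I_i$. By Markov's inequality and the area bound, the loss is at most $8\beta M/(\varepsilon h)\le\varepsilon\,OPT$.

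*Levels.* Classify the requests by $\lfloor\log_{2/\beta}(\mu(I_i)/g)\rfloor$, and delete the cheapest residue class modulo $1/\varepsilon$. Call each remaining run of consecutive classes a *level*. Measures in different levels differ by a factor of at least $2/\beta$. The measures in one level lie in a range $[x,\varepsilon Nx)$, where $x$ is a multiple of $g$.

For this level, cut the time axis at grid points at $\mu$-distance $Nx$ from each other, with a random offset. Delete the requests of the level whose placements are cut. Each is cut with probability at most $2\varepsilon$, so some choice of offsets loses at most $2\varepsilon\,OPT$.

*Shifting.* Let $g_i$ be the last grid point not after $t_i$. In order of starting times, define $t'_i$ as the maximum of $r_i$, $g_i$, and the values $t'_j+l_j$ over all remaining requests $j$ such that:

- $j$ has the same level as $i$;
- the vertical ranges of $i$ and $j$ overlap;
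- $t_j+l_j\le t_i$.

Then $g_i\le t'_i\le t_i$, and rectangles of the same level remain disjoint. If $t'_i=t'_j+l_j>g_i$, then $I_i$ and $I_j$ lie between the same two consecutive cuts. At most $N$ disjoint placements of the level fit there. Hence $t'_i$ and $t'_i+l_i$ belong to $\mathcal T$.

*Admissibility.* Fix a track and a time, and let $Z$ be the grid interval containing this time. Let $U$ be the set of requests present there after shifting. The old placement of every member of $U$ meets $Z$. Choose $i\in U$ in the lowest level occurring in $U$, and choose it large if possible. Call $j\in U$ *exceptional* if its level is higher than that of $i$ and $I_j$ has an endpoint in the closure of $Z$. The exceptional requests have total height at most $E_i\le\varepsilon h$, so they are small.

If $j\in U$ has a higher level and is not exceptional, then $I_j\supseteq Z$. Its vertical range is therefore disjoint from those of all other members of $U$. It follows that the non-exceptional requests have pairwise disjoint ranges. If all members of $U$ are small, their load is thus at most $(1+\varepsilon)h$.

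Suppose that $U$ contains a large request. It is then the only non-exceptional member, so it is $i$. Any other member would be an exceptional small request. Its box meets $Z$ and is disjoint from $I_i$, so it has an endpoint in the closure of $Z$. This box would contribute $h$ to $E_i$, a contradiction. ∎

## 4 An LP based approximation algorithm

We compute a second solution $A_2$, which consists of $H$ together with requests placed on the tracks. There are three steps:

1. Solve a linear program defined on a hierarchy of time intervals.
2. Draw an admissible family of slots from its solution.
3. Redistribute the slots among the requests, and pack the result.

We fix the following constants, in this order:
$$G=\Big(1+\frac1\varepsilon\Big)\frac{2m}{\varepsilon},\qquad q_0=\Big\lceil\frac{G\Lambda}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{G\Lambda},$$
$$\pi=1+\Big\lceil\log_{1+\varepsilon}\frac1\varepsilon\Big\rceil,\qquad K=(m+1)\,\pi\Big(2+\log_{1+\varepsilon}\frac2\eta\Big).$$
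Finally, let $s$ be an integer with $10K2^{-s/4}\le\eta$. It is important that $G$ does not depend on $s$.

### 4.1 The LP formulation

The *root cell* is the half-open interval of measure $2M$ that begins at $\mu$-distance $jg$ to the left of 0, where $j$ is uniform in $\{0,\dots,2^{D-1}-1\}$. It contains $[0,T)$. Every cell is split into two children of equal measure. The $2^s$ descendants exactly $s$ levels below a cell are its *successors*.

An *object* has an *owner* $C$, which is a cell of depth at most $D$. It also has an interval $I\subseteq C$ with endpoints in $\mathcal T$ and $\mu(I)\ge\varepsilon\mu(C)/2$. The object is either a large slot with placement $I$, or a box that reserves one track during $I$. A set of objects is *compatible* if no two of them use the same track at the same time. In a compatible set, a cell owns at most $2m/\varepsilon$ objects.

Let $C$ be a cell and let $\Gamma$ be a compatible set of objects whose owners have smaller depth than $C$. A *configuration* is a set $F$ of objects, owned by $C$ or by descendants fewer than $s$ levels below $C$, such that $\Gamma\cup F$ is compatible. It is *active* if $C$ itself owns a member of $F$.

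A *filling* of $F$ consists of the large slots of $F$, together with small slots inside its boxes. The small slots start at times in $\mathcal T$ and have load at most $(1+\varepsilon)h$ in each box. The *usage vector* $u$ of the filling lists the total multiplicity of each request.

We define polytopes $P(C,\Gamma,q)\subseteq[0,1]^n$ recursively. If $C$ has depth greater than $D$, then $P=\{0\}$. Otherwise, if $q=0$, then $P=\{y\in[0,1]^n:\omega\cdot y\le\mu(C)\}$. In the remaining case let
$$Q_F=[0,1]^n\cap\Big\{u+\sum_{C'\text{ successor of }C}y^{C'}\ :\ u\text{ a usage vector of }F,\ \ y^{C'}\in P(C',\Gamma\cup F,q-1)\Big\},$$
$$Q_{\rm skip}=[0,1]^n\cap\big(P(C_1,\Gamma,q)+P(C_2,\Gamma,q)\big),$$
where $C_1,C_2$ are the children of $C$, and set
$$P(C,\Gamma,q)=\operatorname{conv}\Big(\bigcup_{F\text{ active}}Q_F\ \cup\ \Big(Q_{\rm skip}\cap\operatorname{conv}\bigcup_{F\text{ inactive}}Q_F\Big)\Big).$$

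The intersection gives the rounding a choice. When $C$ owns no object, it may either move on to the children or decide the next $s$ levels at once. Our linear program is
$$LP=\max\{\omega\cdot y\ :\ y\in P(\text{root},\emptyset,q_0)\}.$$

**Lemma 4.1** *The program can be solved in polynomial time, and $\mathbb E[LP]\ge(1-2\varepsilon)\,\omega(S)$.*

**Proof:** There are polynomially many objects and cells of depth at most $D+s$. A configuration has at most $2^{s+1}m/\varepsilon$ objects, so there are polynomially many configurations. A node of the recursion is determined by its cell and by at most $q_0$ earlier pairs of a cell and a configuration. The recursion tree therefore has polynomial size.

Sums, intersections and convex hulls of unions of polytopes have extended formulations of size linear in those of their arguments. For convex hulls one uses a weight and a scaled copy of the constraints for each member of the union [Bal85]. We thus obtain an explicit linear program of polynomial size. Its solution supplies a convex representation at every node of positive weight.

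For the bound, consider a large slot or a box of $S$, with interval $I$. Choose the largest depth whose cells have measure at least $\mu(I)/\varepsilon$, or depth 0 if there is none. This depth is at most $D$, because $\mu(I)\ge g$. If a cell of this depth contains $I$, it is a valid owner, and we say that the object survives.

At depth 0 the object always survives. At any other depth, the interior of $I$ contains at most $2\mu(I)/g$ grid points, and each is a cell boundary with probability at most $\varepsilon g/\mu(I)$. So the object survives with probability at least $1-2\varepsilon$.

Let $y^C$ be the incidence vector of the requests of $S$ in surviving objects owned by $C$ or its descendants. We claim that $y^C\in P(C,\Gamma,q)$ for every $q$ and every set $\Gamma$ of surviving objects whose owners have smaller depth than $C$. Below depth $D$ we have $y^C=0$, and for $q=0$ the claim is the area bound. Otherwise, by induction, $y^C\in Q_F$, where $F$ consists of the surviving objects owned by $C$ or by descendants fewer than $s$ levels below it. If $F$ is inactive, induction also gives $y^C\in Q_{\rm skip}$. Applying the claim at the root completes the proof. ∎

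### 4.2 The algorithm for obtaining slots

We descend from the root along the LP solution. A visit to a cell $C$ carries a vector $y\in P(C,\Gamma,q)$ and a counter $\chi\in[0,\varepsilon]$, which is 0 at the root. It proceeds as follows.

1. If $C$ has depth greater than $D$, or $q=0$, stop.
2. Let $p_C$ be the total weight of the active configurations in the representation of $y$. With probability $p_C$, draw an active configuration $F$ according to these weights and *open* $C$.
3. Otherwise pass to the remaining vector, which lies both in $Q_{\rm skip}$ and in the hull of the inactive $Q_F$.
   - (a) If $\chi+p_C>\varepsilon$, draw an inactive $F$ according to its weight and *open* $C$.
   - (b) If $\chi+p_C\le\varepsilon$, *skip* $C$: visit its two children with their vectors and with counter $\chi+p_C$.

To open $C$, we create the slots of the filling that the LP solution specifies for $F$. We then visit the successors with their vectors, with $\Gamma\cup F$, with $q-1$ and with counter 0. The visits issued by a cell use independent randomness.

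Objects drawn at nested cells are compatible by construction, and objects drawn at disjoint cells have disjoint intervals. The created slots therefore form an admissible family. Let $\Omega$ be their total benefit.

**Lemma 4.2** *The procedure has the following properties.*

*(a) Given the choices at a visited cell $C$ and at its ancestors, the expected total multiplicity of the slots of any one request created at or below $C$ is at most 1.*

*(b) $\mathbb E\sum_{C\text{ opened}}\mu(C)\le GM$.*

*(c) $\mathbb E\,\Omega\ge LP-\varepsilon\,OPT$, for every choice of the root.*

**Proof:** Suppose that each cell at which we stop contributed its vector $y$ to the multiplicities. Then all conditional expectations would equal the corresponding vectors of the LP solution. These lie in $[0,1]^n$, which proves (a).

The intervals of the drawn objects have total measure at most $mM$. Each cell opened in step 2 owns a drawn object of measure at least $\varepsilon\mu(C)/2$. Hence
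$$\mathbb E\sum_C p_C\,\mu(C)=\mathbb E\sum_{C\text{ opened in step 2}}\mu(C)\le\frac{2m}{\varepsilon}M,$$
where the first sum is over the cells that reach step 2.

If $C$ is opened in step 3(a), the values $p_{C'}$ sum to more than $\varepsilon$ over $C$ and the run of skipped ancestors just above it. The cells $C$ charged in this way to a fixed $C'$ are disjoint subsets of $C'$. So the cells opened in step 3(a) have total measure at most $\frac1\varepsilon\sum_{C'}p_{C'}\mu(C')$. This proves (b).

The cells at which we stop with $q=0$ are disjoint, and each has $q_0$ opened ancestors. By (b), their expected total measure is at most $GM/q_0\le\varepsilon\,OPT$. The vector of such a cell has benefit at most the measure of the cell, which proves (c). ∎

For an opened cell $C$, let $J_C$ be the set of requests $i$ for which $C\subseteq W_i$ and no opened proper ancestor of $C$ is contained in $W_i$. The *pool* of $C$ consists of the slots of requests in $J_C$ that are created strictly below $C$. Pools are disjoint, and a slot in no pool is called *direct*.

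The *share* $y_{iC}$ is the expected multiplicity of $i$ in the pool of $C$, given the choices at $C$ and at its ancestors. Shares can be computed bottom-up in the recursion tree. Put
$$Z_i=(\text{total multiplicity of the direct slots of }i)+\sum_{C\text{ opened}}y_{iC}.$$
Section 4.3 shows that we can collect almost $\sum_i\omega_i\min(1,Z_i)$. We first bound this quantity.

**Lemma 4.3** $\ \mathbb E\sum_i\omega_i\min(1,Z_i)\ge\big(\tfrac7{16}-O(\varepsilon)\big)\,\mathbb E\,\Omega$.

**Proof:** Let
$$\alpha=1-2\varepsilon,\qquad\kappa_1=\frac{\alpha}{1+\alpha},\qquad\kappa_2=\kappa_1-\frac{\kappa_1^2}{4}=\frac7{16}-O(\varepsilon).$$
For $0\le\kappa\le\kappa_1$ and $u,v\ge0$ with $u+v\le1$, we have
$$e^{-\alpha u}(1-\kappa v)\le1-\kappa(u+v).\tag{2}$$
Indeed, $\frac{1-\kappa v}{1-\kappa(u+v)}\le1+\frac{\kappa u}{1-\kappa}\le1+\alpha u\le e^{\alpha u}$.

Fix a request $i$. Call a visited cell *exposed* if none of its opened proper ancestors is contained in $W_i$. The *credit* of an opened exposed cell $C$ is $y_{iC}$ plus the multiplicity of the slots of $i$ created at $C$. By Lemma 4.2(a), credits lie in $[0,1]$. They sum to $Z_i$, so
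$$\min(1,Z_i)\ge1-\prod(1-\text{credit}).$$

Consider an exposed cell $C$ with counter $\chi$, and condition on the choices at its proper ancestors. Let $x$ be the expected multiplicity of $i$ created at or below $C$. Let $\varphi$ be the expected product of the factors $1-\text{credit}$ at or below $C$.

**Claim 4.1** *If the interior of $C$ contains no endpoint of $W_i$, then $\varphi\le e^{-(\alpha+2\chi)x}$. If it contains exactly $j\in\{1,2\}$ endpoints, then $\varphi\le1-\kappa_jx$.*

**Proof:** We use induction from the bottom up. If we stop at $C$, or if $C$ is disjoint from $W_i$, then $x=0$ and there is nothing to prove.

*Case $C\subseteq W_i$.* If $\chi+p_C>\varepsilon$, the cell is certainly opened, and $\varphi=1-x\le e^{-x}$. Otherwise write $p=p_C$ and $x=pu+(1-p)v$, where $u$ and $v$ are the expectations given that $C$ is opened or skipped, respectively. Let $\gamma=\alpha+2\chi+2p\le1$. The two children are independent, so by induction
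$$\varphi\le p(1-u)+(1-p)e^{-\gamma v}=R-pu,\qquad\text{where }R=e^{-\gamma v}\big(1+p(e^{\gamma v}-1)\big)\le1 .$$
As $\gamma v\le1$, we have $e^{\gamma v}-1\le2\gamma v$, and hence $R\le e^{-(\gamma-2p)v}$. Therefore
$$\varphi\le R(1-pu)\le e^{-(\gamma-2p)v-pu}\le e^{-(\alpha+2\chi)x}.$$

*Case $j\in\{1,2\}$.* Condition also on the choice at $C$. All cells visited next are exposed and independent. Let $v$ be the expected multiplicity of $i$ coming from those that have an endpoint of $W_i$ in their interior. Let $u$ be the remaining expected multiplicity, including that created at $C$. By Lemma 4.2(a), $u+v\le1$.

The second part contributes a factor of at most $e^{-\alpha u}$. The first part contributes at most $1-\kappa_jv$. This follows directly from the induction hypothesis unless the two endpoints fall into the interiors of different cells. In that case, writing $v=v_1+v_2$,
$$(1-\kappa_1v_1)(1-\kappa_1v_2)\le(1-\kappa_1v/2)^2\le1-\kappa_2v .$$
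By (2), the whole product is at most $1-\kappa_j(u+v)$. Averaging over the choice at $C$ proves the claim. ∎

By (2) with $v=0$, each bound of the claim implies $\varphi\le1-\kappa_2x$. Apply this at the root, multiply by $\omega_i$ and sum over $i$. ∎

### 4.3 Obtaining a feasible solution

The *density* of a request is $\rho_i=\omega_i/(a_il_i)$. Its *type* is the triple
$$\big(k_i,\ \ \lfloor\log_{1+\varepsilon}\rho_i\rfloor,\ \ \lfloor\log_{1+\varepsilon}l_i\rfloor\bmod\pi\big).$$
If two requests of the same type have lengths $l\le l'$, then either $l'\le(1+\varepsilon)l$ or $l\le\varepsilon l'$.

The algorithm continues as follows.

1. For each $i$, divide its shares and the multiplicities of its direct slots by $\max(1,Z_i)$.
   - (a) A small request keeps its scaled direct slots, and *demands* its scaled share from each pool.
   - (b) A large request independently chooses at most one direct slot or pool, with the scaled values as probabilities. It keeps the chosen slot, or demands multiplicity 1 from the chosen pool.
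2. Treat each pool and each type separately.
   - (a) Turn every slot of a request $j$ with multiplicity $x$ into an empty *lane*. The lane has the same tracks and the same interval as the slot, and thickness $a_jx$.
   - (b) Process the demands by nonincreasing length. A request $i$ demanding multiplicity $\xi$ needs pieces of length $l_i$ and total thickness $a_i\xi$.
   - (c) While $i$ needs more and some lane has free length at least $l_i$, put a piece of $i$ at the left end of the free part of that lane, using its full thickness. If the lane is thicker than needed, first split it into two parallel lanes, one of exactly the needed thickness.
3. Apply Lemma 2.3 to the small requests on the tracks, with $c=(1+\varepsilon)h$. Add the large requests that received a slot or a piece, and add $H$. This is $A_2$.

A piece of thickness $x a_i$ is a slot of $i$ with multiplicity $x$. Its interval is a valid placement, since it lies in $C\subseteq W_i$, where $C$ is the cell of the pool. Within a large type, all lanes and demands have the same thickness, so large requests are never split.

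After step 2 the slots are thus admissible, and every request has total multiplicity at most 1. Since $(1+3\varepsilon)(1+\varepsilon)\le1+5\varepsilon$, the solution $A_2$ is feasible.

Each demand splits at most one lane. The pieces of one request in one lane are consecutive, so they can be stored as a starting time and a count, and sampled in this form. The steps therefore take polynomial time.

For a fixed pool and type, define three nonincreasing functions of a length $\lambda$. Each counts only requests of length at least $\lambda$:

- $X(\lambda)$ is the benefit of their slots in the pool;
- $Y(\lambda)=\sum_i\omega_iy_{iC}$ is the benefit of their shares;
- $Y'(\lambda)$ is the benefit of their demands.

**Lemma 4.4** *The unmet demand of this type in this pool has benefit at most $\max_\lambda(Y'(\lambda)-X(\lambda))^++2\varepsilon X(1)$.*

**Proof:** Consider the last request whose demand is not fully met, and let $\lambda$ be its length. When we finish with this request, every lane has free length less than $\lambda$.

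Take a lane of length $l\ge\lambda$. It is not empty, and all its pieces have length at least $\lambda$. So it is filled to length at least $\max(\lambda,l-\lambda)$. This is at least $(1-\varepsilon)l$, because either $l\le(1+\varepsilon)\lambda$ or $\lambda\le\varepsilon l$.

Benefit equals density times thickness times length, and densities within a type differ by a factor of at most $1+\varepsilon$. The pieces placed so far therefore have benefit at least $(1-2\varepsilon)X(\lambda)$. The demands processed so far have benefit at most $Y'(\lambda)$, and all later demands are met. ∎

**Lemma 4.5** *The expected benefit of all unmet demands is at most $2\varepsilon\,OPT+2\varepsilon\,\mathbb E\,\Omega$.*

**Proof:** Fix an opened cell $C$, and condition on the choices at $C$ and at its ancestors.

We first bound the number of types that matter. If $y_{iC}>0$, then $l_i\le|C|$ and $C\subseteq W_i$. So $C$ contains at least $|C|/(2l_i)$ disjoint placements of $i$. Applying (1) to each of them gives
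$$\rho_i\le2\mu(C)/|C| .$$

Call a type *light* if its whole density range is at most $\eta\mu(C)/|C|$. The slots in $C$ have total height at most 1 at every time, so those of light types always have total benefit at most $\eta\mu(C)$. The same bound then holds for the shares of these types, and hence for their expected demands. At most $K$ other types have a positive share.

Fix one of these types. The function $X$ is a sum of independent contributions from the $2^s$ successors of $C$. By the area bound, each contribution is at most $2^{-s}\mu(C)$. Moreover, $\mathbb EX=Y\le\mu(C)$. Lemma 2.4 gives
$$\mathbb E\max_\lambda|X(\lambda)-Y(\lambda)|\le5\cdot2^{-s/4}\mu(C).$$

For a small type we always have $Y'\le Y$. For a large type, condition on the entire outcome of Section 4.2. Then $Y'$ is a sum of independent contributions from the requests, and its mean is at most $Y$. A request with a positive share has a placement inside a successor of $C$, so $\omega_i\le2^{-s}\mu(C)$ by (1). Lemma 2.4 applies again.

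In both cases we conclude that $\mathbb E\max_\lambda(Y'(\lambda)-X(\lambda))^+\le10\cdot2^{-s/4}\mu(C)$. By Lemma 4.4 and the choice of $s$, the expected loss in the pool of $C$ is at most $2\eta\mu(C)$ plus $2\varepsilon$ times the expected benefit of the pool.

The pools are disjoint. Summing over the opened cells and using Lemma 4.2(b), the total expected loss is at most
$$2\eta GM+2\varepsilon\,\mathbb E\,\Omega\le2\varepsilon\,OPT+2\varepsilon\,\mathbb E\,\Omega.\qquad∎$$

We can now derive the approximation ratio.

**Theorem 4.6** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm for the RP problem that always returns a feasible solution, with expected benefit at least $OPT/(30/7+\varepsilon)$.*

**Proof:** Return the best among $A_1$ and the solutions $A_2$ obtained for the $1/\varepsilon$ choices of $j$ in Section 3.1. Consider the choice analysed above.

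After step 1 of Section 4.3, the kept slots and the demands have expected total benefit $\mathbb E\sum_i\omega_i\min(1,Z_i)$. No request of $H$ is regular, so the benefit of $H$ adds to that obtained on the tracks. Lemmas 4.3, 4.5 and 2.3 give
$$\mathbb E\,\omega(A_2)\ge\omega(H)+\big(\tfrac7{16}-O(\varepsilon)\big)\mathbb E\,\Omega-2\varepsilon\,OPT .$$
By Lemmas 4.1 and 4.2(c), $\mathbb E\,\Omega\ge(1-2\varepsilon)\omega(S)-\varepsilon\,OPT$. With Lemma 3.3, and for $\varepsilon$ small enough, this yields
$$\mathbb E\,\omega(A_2)\ge\omega(H)+\tfrac7{16}\,\omega(S)-O(\varepsilon)OPT\ge\tfrac7{16}\big(OPT-2\omega(A_1)\big)-O(\varepsilon)OPT .$$
Therefore
$$(1-O(\varepsilon))\,OPT\le2\,\omega(A_1)+\tfrac{16}7\,\mathbb E\,\omega(A_2)\le\tfrac{30}7\,\mathbb E\max\{\omega(A_1),\omega(A_2)\}.$$
Rescaling $\varepsilon$ proves the theorem. ∎

## 5 The multiple channel case

Suppose now that several channels of arbitrary bandwidths are given, and that a request may be accepted on any one channel that is wide enough. As in [LMV00], we fill the channels one after another, and the ratio increases by one.

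**Theorem 5.1** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm for RP on multiple channels with expected benefit at least $OPT/(37/7+\varepsilon)$.*

**Proof:** Let $c=30/7+\varepsilon$. On each channel, apply Theorem 4.6 to the requests that fit and have not yet been accepted. Let $A$ be the final accepted set, and let $O_j$ be the set that an optimal solution places on channel $j$.

All of $O_j\setminus A$ is available when channel $j$ is filled. The expected benefit obtained there is thus at least $\mathbb E\,\omega(O_j\setminus A)/c$. Summing over $j$ gives $c\,\mathbb E\,\omega(A)\ge OPT-\mathbb E\,\omega(A)$. ∎
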